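# Design-Free Level and Power of Robust Tests for a Composite Linear Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The F-test in normal linear regression has the same null distribution for every design. Ghosh and Basu established the level and power robustness of its density power divergence (DPD) generalization for regular designs of fixed dimension. We ask what remains true for an arbitrary design. If the tuning parameter $\gamma$ of the test statistic is positive, one critical value serves all designs. Its exact order is $p+\epsilon^2+k+\log(1/\alpha)$, for $p$ coefficients, contamination proportion $\epsilon/\sqrt n$, $k$ further outliers and level $\alpha$. At $\gamma=0$ no such value exists for small $\alpha$. The term $p$ is needed even for one restriction and clean data. Some dependence on the nuisance parameters is unavoidable for any robust test: with one restriction and $k$ outliers, the smallest separation detectable in every design has exact order $k\sqrt{\log(e+p/k)}$.

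**Keywords:** Density Power Divergence; Robust Hypothesis Testing; Nuisance Parameters; Leverage Points; Linear Regression.

## 1. Introduction and Background

Fixed designs often violate the regularity conditions of asymptotic theory. This is harmless for the likelihood ratio test of a linear hypothesis under normal errors, whose null distribution does not involve the design. That test, however, can be overturned by one outlier.

A robust replacement is built from the DPD of Basu et al. (1998),
$$d_\gamma(f,g)=\int\Big\{g^{1+\gamma}-\Big(1+\frac1\gamma\Big)g^\gamma f+\frac1\gamma f^{1+\gamma}\Big\},\qquad\gamma>0,$$
with $d_0(f,g)=\int f\log(f/g)$. Ghosh and Basu (2013) introduced the minimum DPD estimator (MDPDE) for independent non-homogeneous observations. The test of Ghosh and Basu (2018a) computes this estimator, with tuning parameter $\tau$, both with and without the null restrictions, and compares the two fits through $d_\gamma$. Ghosh and Basu (2018b) derived its level and power influence functions.

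In their limit theory for regression, $\gamma$ only rescales the statistic, and the nuisance coefficients do not affect the null distribution. Their simulations also include leverage points. This suggests a question: *does the DPD test have a critical value that is valid for all designs, and if so, is it free of the number of nuisance parameters?* We obtain three answers.

1. Such a critical value exists for $\gamma>0$, and we find its exact order. It does not exist for $\gamma=0$ and small $\alpha$ (Theorem 4.3).
2. It is proportional to the total number of coefficients, however few are tested. There are designs with arbitrarily small leverages on which the chi-square calibrated test rejects one true restriction with probability tending to one, on clean normal data (Theorem 4.2).
3. No test that tolerates outliers escapes the nuisance parameters altogether. For one restriction, their exact cost is a factor $\sqrt{\log(e+p/k)}$ in the detectable separation (Theorem 5.1).

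Earlier work on robust regression in growing dimension restricts the design; see Portnoy (1985), Mammen (1989), Lei et al. (2016) and, for redescending losses, Smucler (2016). The closest design-free results are the risk bounds for $\rho$-estimators of Baraud et al. (2017) and Baraud and Chen (2020). Inverting them gives tests that detect separations of order $p\log(en/p)+k$. Our upper bounds rest on a counting lemma for the large coordinates of vectors in a subspace. Its nearest relative is the structural theorem of Clarkson et al. (2019), which confines these coordinates to one set of size about $pK$ when the truncated squared norm is at most $K$. Counting subsets of that set loses a logarithm that we need to keep.

Section 2 describes the test and the contamination. Section 3 bounds its level and power for all designs, and Section 4 shows that the level bound is sharp. Section 5 treats arbitrary tests of one restriction, and Section 6 concludes. Notation and standard tools are in Appendix A, and two lemmas on subspaces are proved in Appendix B.

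## 2. DPD based Tests under an Arbitrary Design

Let $X$ be any $n\times p$ matrix of rank $p$, with rows $x_i^T$. In the model the responses are independent, $y_i\sim\mathcal N(x_i^T\beta,\sigma^2)$, and $\theta=(\beta,\sigma)$ is unknown. We test $H_0:L^T\beta=l_0$, where $L$ is $p\times r$ of rank $r\ge1$.

Fix $\tau>0$, and put $w(u)=e^{-\tau u^2/2}$ and $\kappa=\tau(1+\tau)^{-3/2}<1$. Minimizing the average DPD amounts to maximizing
$$M(\theta)=\sum_{i=1}^n m(y_i;x_i^T\beta,\sigma),\qquad m(y;\mu,\sigma)=\sigma^{-\tau}\Big\{w\Big(\frac{y-\mu}{\sigma}\Big)-\kappa\Big\}.$$
The MDPDE $(\hat\beta,\hat\sigma)$ is any measurable global maximizer, and the restricted MDPDE $(\tilde\beta,\tilde\sigma)$ is any such maximizer under $H_0$. With $\hat v=X\hat\beta$ and $\tilde v=X\tilde\beta$, the statistic is
$$T_\gamma=2\hat\sigma^\gamma\sum_i d_\gamma(\phi_{\hat v_i,\hat\sigma},\phi_{\tilde v_i,\tilde\sigma})=2\sum_i d_\gamma\big(\phi_{0,1},\phi_{(\tilde v_i-\hat v_i)/\hat\sigma,\ \tilde\sigma/\hat\sigma}\big).\tag{1}$$
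We put $T_\gamma=0$ if a maximizer does not exist. The null limit found by Ghosh and Basu is a known multiple of $\sigma^{-\gamma}\chi^2_r$, and the factor $\hat\sigma^\gamma$ removes the unknown scale.

A sample is **$(\epsilon,k)$-contaminated at $\theta$** if it arises in two steps. First, independent $Y_i\sim G_i$ are drawn, where
$$\sum_i\mathrm{TV}\{G_i,\mathcal N(x_i^T\beta,\sigma^2)\}^2\le\epsilon^2.$$
Then at most $k$ responses are changed, in a way that may depend on $\theta$, on the whole sample and on further randomization. The first step includes the contamination of Ghosh and Basu (2018b), which puts mass $\epsilon/\sqrt n$ at an arbitrary point for each $i$. Since $X$ is arbitrary, the second includes bad leverage points.

The **design-free critical value** $q_\gamma$ is the smallest $q\in[0,\infty]$ such that $P(T_\gamma>q)\le\alpha$ for all $X,L,l_0$ of the given dimensions and all $(\epsilon,k)$-contaminated samples at null points.

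We measure alternatives by
$$\Delta(\theta)=\inf_{L^T\beta'=l_0}N\{X(\beta-\beta')/\sigma\},\qquad N(v)=\sum_i\min(v_i^2,1).$$
Without the truncation, $\Delta$ would be the non-centrality parameter of the F-test. The next lemma shows that it has the order of the standardized total DPD from $\theta$ to the null.

**Lemma 2.1.** *Let $\gamma>0$ and $\omega(\mu,\sigma)=\min(\mu^2,1)+(\sigma-1)^2$. For $\sigma$ in a compact subset of $(0,\infty)$, $d_\gamma(\phi_{0,1},\phi_{\mu,\sigma})$ lies between two positive multiples of $\omega(\mu,\sigma)$. For all $\sigma>0$ it is at least $c\min(\mu^2,1)$.*

**Proof.** For standard normal $Z$,
$$E\,e^{-\gamma(Z-\mu)^2/(2\sigma^2)}=\frac{\sigma}{\sqrt{\sigma^2+\gamma}}\,e^{-\gamma\mu^2/(2\sigma^2+2\gamma)}.\tag{2}$$
So the divergence is $A(\sigma)+B(\sigma)\{1-e^{-\gamma\mu^2/(2\sigma^2+2\gamma)}\}$, where $B$ is positive and continuous and $A(\sigma)=d_\gamma(\phi_{0,1},\phi_{0,\sigma})$. The smooth function $A\ge0$ vanishes only at $1$, where $A''(1)=(1+\gamma)\int(y^2-1)^2\phi_{0,1}^{1+\gamma}>0$. It tends to infinity at $0$ and to a positive limit at infinity. Both claims follow. $\square$

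## 3. Level and Power Bounds for All Designs

**Theorem 3.1.** *There are constants $C_0$ and $0<\sigma_-<1<\sigma_+$, depending only on $\tau$, with the following property. Let $0<\alpha<1$ and*
$$K_0=C_0\{p+\epsilon^2+k+\log(1/\alpha)\}\le n.$$
*For every design and every $(\epsilon,k)$-contaminated sample at $\theta_0=(\beta_0,\sigma_0)$, the following hold together with probability at least $1-\alpha$.*

*(i) Both estimators exist, and every $\theta$ with $M(\theta)\ge M(\theta_0)$ satisfies*
$$\sigma_-\le\sigma/\sigma_0\le\sigma_+,\qquad N\{X(\beta-\beta_0)/\sigma_0\}+n(\sigma/\sigma_0-1)^2\le K_0.$$

*(ii) If $\gamma>0$ and $\theta_0$ satisfies $H_0$, then $T_\gamma\le CK_0$.*

*(iii) If $\gamma>0$, then $T_\gamma\ge cN\{(\hat v-\tilde v)/\sigma_0\}\ge c\{\Delta(\theta_0)/2-K_0\}$.*

**Proof.** By equivariance, take $\theta_0=(0,1)$. Put $m_0=Em(Z;0,1)=(1+\tau)^{-3/2}$. Choose $\sigma_-<1$ with $\sigma_-/(\sigma_-^2+\tau)^{1/2}\le\kappa/2$, and $\sigma_+\ge2$ with $\sigma_+^{-\tau}<m_0/2$. Let $I=[\sigma_-,\sigma_+]$, and write
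$$v=X\beta,\qquad D(\theta)=\sum_i\omega(v_i,\sigma),\qquad\xi_i(\theta)=m(Y_i;v_i,\sigma)-m(Y_i;0,1).$$
For $\sigma\in I$, the function $m$ is bounded and Lipschitz in $(\mu,\sigma)$, uniformly in $y$. Hence $|\xi_i(\theta)|\le C\omega(v_i,\sigma)^{1/2}$.

*Step 1: a maximal inequality.* For $K\ge p$, let $Z_K$ be the supremum of $|\sum_i(\xi_i-E\xi_i)|$ over $\sigma\in I$ and $D(\theta)\le K$. We claim that
$$EZ_K\le C\sqrt{Kp\log(eK/p)}.\tag{3}$$
By monotone convergence we may restrict $\beta$ to a bounded set. Fix $Y$ and $0<u\le\sqrt K$, and classify $\theta$ by four items.

- The piece of Lemma B.1(i) containing $\beta$, with its index set $U$. There are at most $(CK/p)^{3p}$ choices.
- A point $\sigma'\in I$ within $u/\sqrt n$ of $\sigma$. At most $3\sqrt K/u$ points are needed.
- A ball of radius $u$ containing $v1_U$. At most $(5\sqrt K/u)^p$ balls are needed for each piece.
- The numbers $w\{(Y_i-v_i)/\sigma'\}$, $i\notin U$, rounded down to multiples of $u/\sqrt K$. These are determined by at most $2K^{3/2}/u$ linear inequalities in $\beta$. By Sauer's lemma they take at most $\{CK^{3/2}/(up)\}^{p+1}$ joint values.

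Within a class, the vectors $(\xi_i(\theta))_i$ are at Euclidean distance at most $Cu$ from each other. The logarithm of the number of classes is at most $Cp\log\{CK^{3/2}/(up)\}$. All these vectors have norm at most $C\sqrt K$, and zero is among them. Symmetrization and Dudley's integral give (3).

*Step 2: concentration.* Fix a small $\delta>0$. The variances in $Z_K$ sum to at most $CK$. By (3) and Talagrand's inequality, $P(Z_K>\delta K)\le e^{-c_\delta K}$ for $K\ge C_\delta p$. We apply this to $K=2^jK_0$ for all $j\ge0$.

Let $\bar M$ be the expectation of $M$ for a clean normal sample. Then $\sum_iE\xi_i$ differs from $\bar M(\theta)-\bar M(\theta_0)$ by at most
$$C\sum_i\mathrm{TV}\{G_i,\mathcal N(0,1)\}\,\omega(v_i,\sigma)^{1/2}\le C\epsilon\sqrt{D(\theta)}.$$
The changed responses alter $M$ by at most $Ck$. So, for large $C_0$, with probability at least $1-\alpha$ we have, for all $\beta$ and all $\sigma\in I$,
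$$|M(\theta)-M(\theta_0)-\bar M(\theta)+\bar M(\theta_0)|\le3\delta\max\{D(\theta),K_0\},\qquad|M(\theta_0)-nm_0|\le\delta n.\tag{4}$$
The second inequality uses Hoeffding's bound and $K_0\le n$. We now work on this event.

*Step 3: localization.* By (2), $\bar M(\beta,\sigma_-)\le-n\kappa/2$. Also $D\le\sigma_+^2n$ for $\sigma\in I$. For small $\delta$, (4) therefore gives $M(\beta,\sigma_-)<0$ for all $\beta$. Since $w(u/\sigma)$ increases with $\sigma$, $M$ is negative whenever $\sigma\le\sigma_-$. For $\sigma\ge\sigma_+$ we have $M\le n\sigma^{-\tau}<nm_0/2\le M(\theta_0)$.

For $\sigma\in I$, the difference $\bar M(\theta_0)-\bar M(\theta)$ is a positive multiple of $\sum_id_\tau(\phi_{0,1},\phi_{v_i,\sigma})$. By Lemma 2.1 it is at least $c_1D(\theta)$. If $3\delta<c_1$, then (4) gives $M(\theta)<M(\theta_0)$ whenever $D(\theta)>K_0$.

*Step 4: existence and conclusion.* Over any affine set of values of $\beta$, the supremum of $M$ is positive, as one sees by taking $\sigma$ large. Along a maximizing sequence, $\sigma$ thus stays away from $0$ and $\infty$. Pass to a subsequence on which $\sigma$ converges and each fitted value converges or tends to $\pm\infty$. A coordinate projection of an affine space is closed, so the finite limits are the corresponding fitted values of some admissible $\beta$. Since $w>0=w(\pm\infty)$, this $\beta$ attains the supremum. This proves (i).

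Part (i) applies to the MDPDE, and under $H_0$ to the restricted MDPDE as well. Parts (ii) and (iii) now follow from (1), Lemma 2.1 and (A.1). $\square$

The term $\epsilon^2$ is needed for power in every design. If $\Delta(\theta)<\epsilon^2$, a clean sample at $\theta$ is also an $(\epsilon,0)$-contaminated sample at a null point, so no valid test has power above $\alpha$ there.

## 4. The Effect of Nuisance Parameters on the Level

One might expect $p$ in Theorem 3.1(ii) to be replaceable by $r$. The following designs show otherwise.

Let $\mathbf A$ be a $d\times J$ matrix with columns $a_j$. A **block** with parameter $b\in\mathbb R^J$ consists of:

- $d$ *probe* observations with mean vector $\mathbf Ab$;
- for each $j$, a group of $\nu$ *selector* observations with mean $\lambda b_j$, where $\lambda>0$.

A **block design** has $\ell$ blocks, whose parameters are free except that they share the coordinate sum $t=\sum_jb_j$. It has $1+\ell(J-1)$ coefficients, and $t$ is the one to be tested. We **pad** a design to size $n\times p$ by making each missing coefficient the mean of its own group of $\nu$ observations, and putting $x_i=0$ in the remaining rows.

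Consider one block with independent standard normal responses, written $e_i$ for the probes and $e_{jl}$ for the selectors. Let $g_j=\max_u\sum_lw(e_{jl}-u)$, attained at $u_j$. The profile loss of the block is
$$\Psi(t)=\inf_{\sum_jb_j=t}\Big[\sum_{i=1}^d\{1-w(e_i-(\mathbf Ab)_i)\}+\sum_{j=1}^J\Big\{g_j-\sum_{l=1}^\nu w(e_{jl}-\lambda b_j)\Big\}\Big].$$
All terms are non-negative, and $\Psi\le d+\nu J$. The true value is $t=0$, yet a false value can fit better on average.

**Lemma 4.1.** *For every $\tau>0$ and $\nu\ge1$ there are $d$, $J$, $\mathbf A$ and $\lambda\ge\|\mathbf A\|$ such that $E\{\Psi(0)-\Psi(1)\}\ge1/2$.*

The reason is that fitting the probes costs one selector group when $t=1$, but two when $t=0$.

**Proof.** Choose $d$ so that $E\min[2,\sum_{i\le d}\{1-w(e_i)\}]>1.9$. Let $a_1,a_2,\dots$ be dense in $\mathbb R^d$. The $g_j$ are i.i.d., independent of the probes, and lie in $[1,\nu]$. Their essential infimum is $1$, approached when the errors in a group are far apart. Hence
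$$\Psi_J=\min_{j\le J}\Big[g_j+\sum_i\{1-w(e_i-a_{ji})\}\Big]$$
decreases to $1$ almost surely. Fix $J\ge2$ with $E\Psi_J<1.1$, and let $\lambda\to\infty$ with the errors fixed.

For $t=1$ and any $j$, take $b_{j'}=u_{j'}/\lambda$ for $j'\ne j$, and let $b_j$ complete the sum. Then $\mathbf Ab\to a_j$, so $\limsup\Psi(1)\le\Psi_J$.

For $t=0$ there are two cases. If $\max_j|b_j|\le\lambda^{-1/2}$, the probes contribute $\sum_i\{1-w(e_i)\}+o(1)$. Otherwise at least two coordinates of $b$ exceed $\lambda^{-1/2}/J$ in absolute value, and their groups contribute at least $2-o(1)$. Both error terms are uniform in $b$. Thus $\liminf\Psi(0)\ge\min[2,\sum_i\{1-w(e_i)\}]$.

Since $\Psi$ is bounded, Fatou's lemma gives the claim for large $\lambda$. $\square$

**Theorem 4.2.** *Fix $\tau,\gamma>0$ and an integer $\nu\ge1$. There are $c,C>0$, depending only on these, such that the following holds for $p\ge C$, $n\ge Cp$ and $1\le r\le p/2$. For every $\Lambda>0$ there is a design with all leverages at most $1/\nu$, and a true hypothesis with $r$ restrictions, for which clean normal data give*
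$$P(T_\gamma\ge cp\ \text{ and }\ T_0\ge c\Lambda^2)\ge1-e^{-cp}.$$

**Proof.** Take $\ell=\lfloor p/(2J)\rfloor$ blocks from Lemma 4.1, add $\nu$ observations with mean $\Lambda t$, and pad. The hypothesis sets $t$ and $r-1$ padding coefficients to zero. Let $\theta_0=(0,1)$.

The leverage of row $i$ is the supremum of $v_i^2/\|v\|^2$ over the column space. It is at most $1/\nu$ for a row repeated $\nu$ times, and at most $\|\mathbf A\|^2/(\nu\lambda^2)\le1/\nu$ for a probe.

Let $W_\sigma(v)=\sum w\{(y_i-v_i)/\sigma\}$, summed over the $n_1=\ell(d+\nu J)$ block observations. By Hoeffding's inequality, the sum of $\Psi(0)-\Psi(1)$ over the blocks is at least $\ell/4$, except with probability $e^{-cp}$. We also impose the event of Theorem 3.1 with $\alpha=e^{-p}$. On it $n(\hat\sigma-1)^2\le2C_0p$, whatever $\Lambda$ is. So, if $n/p$ is large enough,
$$\sup_v|W_{\hat\sigma}(v)-W_1(v)|\le Cn_1|\hat\sigma-1|\le\ell/32.$$

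The padding observations involve separate coefficients, and the added observations contribute at most $\nu$ to $\sum w$. Hence $\hat v$ maximizes $W_{\hat\sigma}$ up to $\nu$. For $\ell\ge16\nu$ and every fitted vector $v$ with $t=0$, we obtain
$$W_1(\hat v)-W_1(v)\ge\ell/4-\ell/16-\nu\ge\ell/8.\tag{5}$$

Since $w$ is bounded and Lipschitz, the left side is at most $C\{n_1N(\hat v-v)\}^{1/2}$. Taking $v=\tilde v$ gives $N(\hat v-\tilde v)\ge cp$, and Theorem 3.1(iii) gives $T_\gamma\ge cp$.

Next, obtain $v$ by subtracting the estimate $\hat t$ from the first coordinate of each fitted block parameter. The left side of (5) is then at most $Cn_1|\hat t|$, so $|\hat t|\ge c$. Finally, $T_0\ge\|\hat v-\tilde v\|^2/\tilde\sigma^2\ge\Lambda^2\hat t^{\,2}/\sigma_+^2$. $\square$

In these designs the least squares estimator of $t$ has variance $O(1/p)$, while the MDPDE stays away from the true value. This is an inconsistency of the Neyman and Scott (1948) type, here for a regression coefficient under symmetric errors. The last step of the proof also applies to the Wald-type statistic of Basu et al. (2017), which is a multiple of $\min_{H_0}\|\hat v-X\beta\|^2/\hat\sigma^2$.

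**Theorem 4.3.** *Let $0<\alpha\le1/2$, $1\le r\le p$, $K=p+\epsilon^2+k+\log(1/\alpha)$ and $n\ge CK$.*

*(i) If $\gamma>0$, then $cK\le q_\gamma\le CK$. The test rejecting for $T_\gamma>q_\gamma$ has power at least $1-\alpha$ for every design and every $(\epsilon,k)$-contaminated sample with $\Delta(\theta)\ge CK$.*

*(ii) We have $q_0=\infty$ if $\alpha\le c$, and also if $p\ge C$ and $r\le p/2$.*

**Proof.** The upper bound and the power statement follow from Theorem 3.1. For the lower bounds take $\theta_0=(0,1)$, pad with $\nu=1$, and put any unused restrictions on padding coefficients. We use Theorem 3.1 with failure probability $\min(\alpha,0.1)$.

First let $r$ observations have their own means, all restricted to zero. Then $T_\gamma\ge c\sum_{i\le r}\min(y_i^2,1)$. By Markov's inequality, at least half of these $|y_i|$ exceed $0.1$ with probability above $0.8$. So $q_\gamma\ge cr$. Together with Theorem 4.2, this gives $q_\gamma\ge cp$ for all $p$ and $r$.

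Next let $j\ge1$ observations share a mean restricted to zero. If their responses all lie in $[1,2]$, so does their unrestricted fitted value, and $T_\gamma\ge cj$. Contamination can force this for $j=k+\lfloor\epsilon^2\rfloor$. Without contamination it has probability at least $e^{-2j}$, which is at least $3\alpha$ for $j=\lfloor\frac12\log(1/(3\alpha))\rfloor$. The bound $q_\gamma\ge cp$ covers the cases where these choices give $j<1$. This proves (i).

The second case of (ii) follows from Theorem 4.2 as $\Lambda\to\infty$. For the first, take two observations with mean $t$ and one with mean $\Lambda t$, and test $t=0$. Choose $u>1$ and $\eta>0$ with
$$1+2w\{(u-1)/\sigma_+\}<2w(\eta/\sigma_-).$$
With a probability $c_2>0$ free of $\Lambda$, the first two responses lie in $[u,u+\eta]$. Then $t=u$ fits better than any $|t|\le1$, so $T_0\ge\Lambda^2/\sigma_+^2$. Hence $q_0=\infty$ for $\alpha<c_2/2$. $\square$

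## 5. Application: The Best Robust Test of One Restriction

We now ask how much dependence on $p$ is forced by robustness itself. Take $r=1$ and $\epsilon=0$, and fix $0<\alpha\le1/4$. Call a separation $\Delta_0$ **detectable** if every $n\times p$ design and hypothesis admit a test that, under all $(0,k)$-contamination, has level at most $\alpha$ and power at least $1-\alpha$ whenever $\Delta(\theta)>\Delta_0$. Let $\Delta^*$ be the infimum of the detectable separations. For $k=0$, the t-test shows that $\Delta^*$ is bounded in $p$.

**Theorem 5.1.** *There are $c,C>0$, depending only on $\alpha$, such that for $p,k\ge1$ and $n\ge C(p+k)$,*
$$c\,k\sqrt{\log(e+p/k)}\ \le\ \Delta^*\ \le\ C\,k\sqrt{\log(e+p/k)}.$$

The upper bound controls least squares under deletion of observations, a sensitivity studied by Broderick et al. (2020). It uses a min–max construction in the spirit of Lecué and Lerasle (2020), and a recursion familiar from greedy approximation (Jones, 1992). The lower bound uses the soft covering idea of Wyner (1975).

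**Proof of the upper bound.** Put $\mathcal L=\log(e+p/k)$. After subtracting a known vector, the clean responses are $tz+v+\sigma e$. Here $v$ lies in the nuisance space $V_0$, $z\perp V_0$, $e$ is standard normal, and $H_0$ is $t=0$.

For $S\subset\{1,\dots,n\}$, let $z_S$ be the projection of $z$ on $(V_0+\mathbb R^S)^\perp$. Then
$$\Delta(\theta)\le|S|+t^2\|z_S\|^2/\sigma^2.\tag{6}$$
If $z_S=0$ for some $|S|\le2k$, then $\Delta\le2k$ everywhere, and the test that never rejects suffices. Assume otherwise.

*The test.* The least squares estimator of $t$ from the rows outside $S$ is $\hat t_S=\langle z_S,y\rangle/\|z_S\|^2$. Define
$$\rho(R)=E\max_{|S|\le2k}\frac{|\langle z_{R\cup S},e\rangle|}{\|z_{R\cup S}\|^2},$$
with value $\infty$ if a denominator vanishes. Let $R_*$ minimize $\rho(R)$, with finite minimum $\rho$. The set $R_*$ depends only on the design, the hypothesis and $k$. Put
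$$t^\dagger=\min_{|S|\le k}\ \max_{|S'|\le k}\ \hat t_{R_*\cup S\cup S'}.$$
If $O$ is the set of changed responses, then $t^\dagger$ lies between the smallest and the largest of the $\hat t_{R_*\cup O\cup S}$, $|S|\le k$. These involve clean responses only, so $E|t^\dagger-t|\le\sigma\rho$.

Let $\hat\sigma$ be the MDPDE of scale with $\tau=1$, and reject when $|t^\dagger|>2\rho\hat\sigma/(\alpha\sigma_-)$. Apply Markov's inequality and Theorem 3.1(i), each with failure probability $\alpha/2$. The level is at most $\alpha$, and the power is at least $1-\alpha$ when $|t|>C\sigma\rho$.

*The size of $\rho$.* Put $Q_j=\rho^2\min_{|R|\le2kj}\|z_R\|^2$. This sequence is non-increasing. Let $s_0=C\sqrt{k\mathcal L}\ge3\sqrt k$ be the bound of Lemma B.2 with $2k$ in place of $k$.

For $|S|\le2k$, the unit vector $z_S/\|z_S\|$ has the form $f1_{S^c}$ with $f\in V=V_0+\mathbb Rz$. It is orthogonal to $V_0$, so subtracting a multiple of $z$ makes it orthogonal to $V$. Lemma B.2 and $\rho\le\rho(\emptyset)$ give $Q_1\le s_0^2$.

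Now let $R$ attain $Q_j$, and put $V=V_01_{R^c}$ and $\delta^2=(Q_j-Q_{j+1})/\rho^2$. For $|S|\le2k$ we have $z_{R\cup S}=(z_R-f)1_{S^c}$ for some $f\in V$. The vector
$$z_R-z_{R\cup S}=f1_{S^c}+z_R1_S$$
is orthogonal to $V$, and its squared norm is $\|z_R\|^2-\|z_{R\cup S}\|^2\le\delta^2$. Its two parts have disjoint supports, so each has norm at most $\delta$. Lemma B.2 gives $E\max_S|\langle f1_{S^c},e\rangle|\le s_0\delta$. Also
$$|\langle z_R1_{S^c},e\rangle|\le|\langle z_R,e\rangle|+\Big(2k\sum_iz_{R,i}^2e_i^2\Big)^{1/2},$$
and the right side has mean at most $3\sqrt k\|z_R\|$. Since $\rho\le\rho(R)$ and $\rho^2\|z_{R\cup S}\|^2\ge Q_{j+1}$,
$$Q_{j+1}\le3\sqrt{kQ_j}+s_0\sqrt{Q_j-Q_{j+1}}\le3\sqrt{kQ_{j+1}}+2s_0\sqrt{Q_j-Q_{j+1}}.$$

If $Q_{j+1}\ge36k$, this gives $Q_j\ge Q_{j+1}+Q_{j+1}^2/(16s_0^2)$. As $Q_{j+1}\le s_0^2$, it follows that $1/Q_{j+1}-1/Q_j\ge1/(17s_0^2)$. Therefore $Q_j\le\max(36k,17s_0^2/j)$ for all $j\ge1$.

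Take $j=\lceil\sqrt{\mathcal L}\rceil$ and use a set attaining $Q_j$ in (6). Then
$$\Delta(\theta)\le Ck\sqrt{\mathcal L}\,\{1+t^2/(\sigma\rho)^2\}.$$
So the test has the required power once $\Delta(\theta)$ exceeds a large multiple of $k\sqrt{\mathcal L}$. $\square$

**Proof of the lower bound.** If $t$ is the mean of $k$ observations and enters no others, contamination erases it. Hence $\Delta^*\ge k$, and we may assume $p/k\ge e^{22}$. Put
$$s=\Big\lfloor\sqrt{\log(p/k)/22}\Big\rfloor,\qquad d=400s^4,\qquad J=\lceil(40d)^2e^{s^2}\rceil.$$
Then $d\le J\le e^{22s^2}\le p/k$.

*The columns.* Draw $a_1,\dots,a_J$ independently and uniformly from $\{\pm s/\sqrt d\}^d$. By Hoeffding's inequality,
$$|a_j^Ta_{j'}|\le s/2\quad\text{for all }j\ne j',\tag{7}$$
except with probability at most $J^2e^{-50s^2}<1/2$.

Let $P_\pm=J^{-1}\sum_j\mathcal N(\pm a_j,I_d)$, with densities $p_\pm$, and let $\phi$ be the standard normal density on $\mathbb R^d$. The random functions $p_+$ and $p_-$ have the same law. By the Cauchy–Schwarz inequality,
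$$E\,\mathrm{TV}(P_+,P_-)\le\int E|p_+-Ep_+|\le\Big(\int\frac{\mathrm{Var}\,p_+}{\phi}\Big)^{1/2}\le\Big(\frac{e^{s^2}}J\Big)^{1/2}\le\frac1{40d}.$$
So we can fix columns satisfying both (7) and $\mathrm{TV}(P_+,P_-)\le1/(10d)$.

Take the padded block design with these columns, $\nu=1$, $\lambda=sJ$ and $\ell=\lceil k/2\rceil$. With $\sigma=1$ and all padding coefficients zero, we compare the null value $t=-1$ with the alternative $t=1$.

*Separation.* Let $b$ be the difference of an alternative and a null block parameter, so that $\sum_jb_j=2$. Let $b'$ keep the coordinates with $\lambda|b_j|>1$. Then $\|b-b'\|_1\le1/s$, so $\|b'\|_1\ge1$ and $\|\mathbf A(b-b')\|\le1$.

If $b'$ has at least $s$ non-zero coordinates, the selectors contribute at least $s$ to $N$. Otherwise (7) gives
$$\|\mathbf Ab'\|^2\ge s^2\|b'\|^2-\tfrac s2\|b'\|_1^2\ge\tfrac s2\|b'\|_1^2.$$
The entries of $\mathbf Ab'/\|b'\|_1$ lie in $[-1,1]$, so $N(\mathbf Ab')\ge s/2$. By (A.1), $N(\mathbf Ab)\ge s/4-1$, and the selectors contribute at least $1$. Thus every alternative with $t=1$ has
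$$\Delta\ge\ell s/4\ge ck\sqrt{\mathcal L}.$$

*Indistinguishability.* Independently in each block, choose $j$ uniformly and let $b$ be $t$ times the $j$-th unit vector. Contaminate selector $j$ by subtracting its mean. The selectors are now pure noise, independent of the probes, and the probes of each block have law $P_+$ or $P_-$ according to the sign of $t$.

Under the alternative, also transform the probes of each block to law $P_-$ by a maximal coupling. This changes at most $\ell/10$ responses on average, hence fewer than $\ell$ with probability at least $0.9$. Omit this step if it would change $\ell$ or more. At most $2\ell-1\le k$ responses are then changed in all.

The two mixtures are within total variation $0.1$. A test of level $\alpha$ therefore has power at most $\alpha+0.1<1-\alpha$ at one of these alternatives. $\square$

## 6. Discussions

The second tuning parameter of the DPD test has a role that influence functions do not reveal. Taking $\gamma>0$ bounds the effect of each fitted value on the statistic, and this makes a design-free calibration possible. Such a calibration must count every regression coefficient. By Theorem 5.1, the resulting test of one restriction has the optimal worst-case separation, up to a constant, when $k$ is at least of order $p$. With fewer outliers a much smaller separation is attainable, although even one outlier forces growth like $\sqrt{\log p}$.

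These results determine orders of magnitude and do not supply practical critical values. In particular, the block designs are extreme, and the constant $c$ obtained in Theorem 4.2 is very small. The results concern global maximizers, and the test of Section 5 requires a search over subsets. We have not determined the analogue of Theorem 5.1 for a growing number of restrictions.

## Appendix A. Notations and Standard Results

We write $\phi_{\mu,\sigma}$ for the density of $\mathcal N(\mu,\sigma^2)$, TV for total variation distance, and $\|\cdot\|$ for the Euclidean or operator norm. The vector $v1_S$ agrees with $v$ on $S$ and vanishes elsewhere. Also $V1_S=\{v1_S:v\in V\}$, and $\mathbb R^S$ is the space of vectors supported on $S$. We use
$$N(u+v)\le2N(u)+2N(v),\qquad N(av)\le\max(1,a^2)N(v).\tag{A.1}$$
Positive constants $c,C$ may change between occurrences. Unless stated otherwise they depend only on $\tau$ and $\gamma$. In Appendix B they are absolute.

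**Skew set-pair inequality** (Frankl, 1982; Kalai, 1984). Suppose that $|B_j|\le a$, $|S_j|\le b$ and $B_j\cap S_j=\emptyset$ for $j\le m$, and that $B_i\cap S_j\ne\emptyset$ for $i<j$. Then $m\le\binom{a+b}a$.

**Talagrand's inequality** (Massart, 2000). Let $Z=\sup_\theta|\sum_i\xi_i(\theta)|$, where the $\xi_i$ are independent, centred, separable processes bounded by $b$, and $\sum_i\mathrm{Var}\,\xi_i(\theta)\le s^2$ for all $\theta$. Then $P\{Z>2EZ+C(s\sqrt u+bu)\}\le e^{-u}$ for $u>0$.

Symmetrization, contraction, Dudley's integral, Sauer's lemma, Hoeffding's inequality and Gaussian concentration are used in their textbook forms; see Boucheron et al. (2013).

## Appendix B. Two Lemmas on Subspaces

**Lemma B.1.** *Let $X$ be any $n\times p$ matrix and $K\ge1$. Let $\mathcal B$ be a set of vectors $\beta$ with $N(X\beta)\le K$, and put $S(\beta)=\{i:|x_i^T\beta|>1\}$.*

*(i) If $K\ge p$ and $\mathcal B$ is bounded, it is a union of at most $(CK/p)^{3p}$ pieces. For each piece there is a set $U$ with $|U^c|\le K$ such that the vectors $(X\beta)1_U$ lie in a ball of radius $2\sqrt p$.*

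*(ii) The set $S(\beta)$ takes at most $\{C(1+p/K)\}^{2K}$ values on $\mathcal B$.*

**Proof.** For (ii) we may keep one $\beta$ for each value, so $\mathcal B$ is bounded in both parts. Choose $\eta>0$ with $\eta\|\beta\|^2\le1$ on $\mathcal B$, and put $\Gamma_B=\eta I_p+\sum_{i\in B}x_ix_i^T$.

*Step 1: a small family of reference sets.* List all subsets of $\{1,\dots,n\}$ in non-increasing order of the score $2^{-|B|}\det\Gamma_B$. Let $B=B(\beta)$ be the first one disjoint from $S(\beta)$.

Removing $i\in B$ cannot increase the score, so $x_i^T\Gamma_B^{-1}x_i\ge1/2$. These numbers are at most $1$ and sum to at most $p$, so $|B|\le2p$. Adding an index outside $S(\beta)$ cannot increase the score either. Hence
$$U=\{i:x_i^T\Gamma_B^{-1}x_i\le1\}\supset S(\beta)^c.$$
Take the distinct values of $B(\beta)$ in list order, each with one corresponding $S(\beta)$. These pairs satisfy the skew set-pair condition, so there are at most $\binom{2p+\lfloor K\rfloor}{2p}$ of them. From now on fix $B$, hence $U$, and put $\Gamma=\Gamma_B+\sum_{i\in U}x_ix_i^T$.

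*Step 2: an integral inequality.* With $v=X\beta$ and $0<\lambda\le1$, we claim that
$$\int e^{-\beta^T\Gamma_B\beta}\prod_{i\in U}(1-\lambda+\lambda e^{-v_i^2})\,d\beta\le\lambda^{-p}\,\mathcal I,\qquad\mathcal I=\int e^{-\beta^T\Gamma\beta}d\beta.\tag{B.1}$$
Let $R$ contain each element of $U$ independently with probability $\lambda$. Put $F(R)=\det(\Gamma_B+\sum_{i\in R}x_ix_i^T)^{-1/2}$ and $\bar F(\lambda)=EF(R)$. The left side of (B.1) is $\pi^{p/2}\bar F(\lambda)$, and $\mathcal I=\pi^{p/2}\bar F(1)$.

For $i\in R$, let $h_i=x_i^T(\Gamma_B+\sum_{j\in R}x_jx_j^T)^{-1}x_i$. Then $\sum_{i\in R}h_i\le p$, and $h_i\le1/2$ by the definition of $U$. So $F(R\setminus\{i\})=(1-h_i)^{-1/2}F(R)\le(1+h_i)F(R)$. Differentiating the product measure gives
$$\lambda\bar F'(\lambda)=E\sum_{i\in R}\{F(R)-F(R\setminus\{i\})\}\ge-p\bar F(\lambda).$$
Thus $\lambda^p\bar F(\lambda)$ is non-decreasing, which proves (B.1).

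*Step 3: proof of (i).* Among the $\beta$ with $B(\beta)=B$, take a maximal family whose distances in the norm $(\beta^T\Gamma\beta)^{1/2}$ exceed $2\sqrt p$. The balls of radius $\sqrt p$ around its members are disjoint, and each has volume at least $\mathcal I$.

At a centre, $\beta^T\Gamma_B\beta\le1+|B|\le3p$. On its ball, therefore, $\beta^T\Gamma_B\beta\le8p$ and $N(v1_U)\le4K$. Take $\lambda=p/(2K)\le1/2$, so that $1-\lambda+\lambda e^{-u^2}\ge e^{-2\lambda\min(u^2,1)}$. The integrand in (B.1) is then at least $e^{-12p}$ on each ball.

So the family has at most $e^{12p}(2K/p)^p$ members. The balls of radius $2\sqrt p$ give the pieces, and multiplying by the count in Step 1 proves (i).

*Step 4: proof of (ii).* Write each factor in (B.1) as $e^{-v_i^2}+(1-\lambda)(1-e^{-v_i^2})$, and expand. The left side becomes
$$\sum_{A\subset U}(1-\lambda)^{|A|}\int e^{-\beta^T\Gamma^A\beta}\prod_{i\in A}(1-e^{-v_i^2})\,d\beta,\qquad\Gamma^A=\Gamma-\sum_{i\in A}x_ix_i^T.$$
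Suppose $B(\beta_*)=B$, and let $A=S(\beta_*)\cap U$. Then $A$ determines $S(\beta_*)=A\cup U^c$. Also $|A|\le K$ and $\beta_*^T\Gamma^A\beta_*\le1+2K$.

Substitute $\beta=\beta_*+\zeta$, and regard $\zeta$ as normal with density proportional to $e^{-\zeta^T\Gamma^A\zeta}$. Since $\Gamma^A\preceq\Gamma$, Jensen's inequality bounds the integral for $A$ below by
$$\mathcal I\exp\Big[-1-2K+\sum_{i\in A}E\log\big\{1-e^{-(x_i^T\beta_*+x_i^T\zeta)^2}\big\}\Big].$$
A normal variable whose mean exceeds $1$ in absolute value has density at most $1/2$ on $[-1/2,1/2]$, whatever its variance. The function $\log(1-e^{-u^2})$ is integrable there and bounded elsewhere. So each expectation is at least $-C$.

By (B.1), the number of such $A$ is at most $e^{CK}(1-\lambda)^{-K}\lambda^{-p}$. With $\lambda=p/(p+K)$, this is at most $\{C(1+p/K)\}^K$. The count in Step 1 obeys a bound of the same form. $\square$

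**Lemma B.2.** *Let $V\subset\mathbb R^n$ be a subspace of dimension at most $p$, let $z\in\mathbb R^n$, and let $k\ge1$. Let $\mathcal W$ consist of the vectors $f1_{S^c}$ of norm at most $1$, with $f\in V$ and $|S|\le k$, such that*
$$f1_{S^c}-\mu z-a\perp V\quad\text{for some }\mu\in\mathbb R\text{ and }a\in\mathbb R^S\text{ with }\|a\|\le1.$$
*Then, for standard normal $e$, $\ E\sup_{u\in\mathcal W}|\langle u,e\rangle|\le C\sqrt{k\mathcal L}$, where $\mathcal L=\log(e+p/k)$.*

**Proof.** The set $\mathcal W$ is symmetric, so we may drop the absolute value. Split $S$ into $S_1=\{i\in S:|f_i|>k^{-1/2}\}$ and the rest, $S_2$. Since $N(\sqrt kf)\le2k$, the set $S_1$ is contained in one of the sets counted in Lemma B.1(ii) with $K=2k$. Each of those has at most $2k$ elements, so $S_1$ takes at most $e^{Ck\mathcal L}$ values. Fix one.

Let $H$ be the orthogonal projection on $V'=V1_{S_1^c}$. Put $f'=f1_{S_1^c}$ and $a'=(f+a)1_{S_2}$, so that $\|f'\|\le\sqrt2$ and $\|a'\|\le2$. For $v\in V$,
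$$\langle f'-Ha',v\rangle=\langle f'-a',v\rangle=\langle\mu z+a1_{S_1},v\rangle.$$
Hence $f'-Ha'\in V'$ is orthogonal to $\{v\in V:v1_{S_1}=0,\ v\perp z\}$, a subspace of $V'$ of codimension at most $k+1$. It therefore lies in a space $V_1$ of dimension at most $k+1$ that depends only on $S_1$. Thus $f'$ belongs to
$$\mathcal F=\{g+Ha':\ g\in V_1,\ \|g\|\le4,\ \|a'\|\le2,\ a'\text{ has at most }k\text{ non-zero entries}\},$$
whose elements have norm at most $6$.

The coordinates of $He$ have variances $h_i\le1$ with $\sum_ih_i\le p$. For $u>0$, we have $E(h_iZ^2-u)_+\le h_iE(Z^2-u)_+\le2h_ie^{-u/2}$. Taking $u=2\mathcal L$, the sum of the $k$ largest $(He)_i^2$ has mean at most $ku+2pe^{-u/2}\le4k\mathcal L$. So
$$E\sup_{f'\in\mathcal F}\langle f',e\rangle\le C\sqrt{k\mathcal L}.$$

Let $\varphi(u)=(|u|-k^{-1/2})_+$. This is a contraction with $\varphi(u)\le\sqrt k\,u^2/4$. For any set $A$ with $|A|\le k$,
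$$\langle f'1_{A^c},e\rangle\le\langle f',e\rangle+\sqrt k+\sum_i\varphi(f'_ie_i).$$
By symmetrization and contraction,
$$E\sup_{\mathcal F}\sum_i\varphi(f'_ie_i)\le9\sqrt k+2E\sup_{\mathcal F}\langle f',e\rangle.$$
Therefore $\zeta(S_1)=\sup\{\langle f'1_{A^c},e\rangle:f'\in\mathcal F,\ |A|\le k\}$ has mean at most $C\sqrt{k\mathcal L}$. It is $6$-Lipschitz in $e$, and it dominates $\langle f1_{S^c},e\rangle$. By Gaussian concentration, maximizing over the $e^{Ck\mathcal L}$ values of $S_1$ adds at most $C\sqrt{k\mathcal L}$ to the mean. $\square$
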